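# AN EXPONENTIAL COMPARISON OF NEWTON'S METHOD WITH SUCCESSIVE APPROXIMATIONS FOR POLYNOMIAL MAJORANTS ON $\mathbf R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Banach space with a convergence structure, the error of the $n$-th Newton iterate is known to be at most $M^n(p)-M^n(0)$, where $M$ is a majorant with $M(p)\le p$. We ask how far the number of iterations of $M$ in this bound can be raised. Let $M$ act on $\mathbf R^d$ and have polynomial components of degree at most $m$ with nonnegative coefficients. We show that $M^n$ can be replaced by $M^{\lfloor a^n\rfloor}$ whenever $1<a<4^{1/(d+1)}$ and $n\ge n_0(d,m,a)$. The threshold does not depend on the coefficients, and no contraction hypothesis is needed. The base $4^{1/(d+1)}$ is optimal for all $d\ge1$, $m\ge2$. No increase at all is possible uniformly in the dimension, or for general order convex majorants.

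**A.M.S. (MOS) Subject Classification Codes.** 65J15, 65H10, 47H07, 60J80.

**Key Words and Phrases.** Newton's method, convergence structure, polynomial majorant, successive approximations, monotone convergence, Horton–Strahler order.

## 1. Introduction

We consider Newton's method

$$x_0=0,\qquad x_{n+1}=x_n+F'(x_n)^*(-F(x_n)),\qquad A^*y:=\sum_{l\ge0}(I-A)^ly, \tag{1}$$

for a zero $x^*$ of an operator $F$ on a Banach space with a convergence structure. Meyer's unifying theorem [10], and its refinement by Argyros [1], control (1) by an order convex majorant $M$ with $M(p)\le p$. The a priori estimate in [1, (38)] is

$$|x^*-x_n|\le M^n(p)-M^n(0). \tag{2}$$

It credits each Newton step with one step of successive approximation. How many such steps are $n$ Newton steps really worth?

For polynomial maps with nonnegative coefficients, Newton's method is known to be at least as fast as successive approximation [3], [4], [6], and exponentially faster in examples [6]. The iteration counts in [3], [5], [11] depend on the coefficients or on their encoding length. The result of [9] is independent of the coefficients, but concerns the terms of a formal power series. We know of no earlier improvement of the exponent in (2) that holds for all such maps of a given dimension and degree.

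Here we prove, for majorants of this kind on $\mathbf R^d$ with degree at most $m$, that

$$|x^*-x_n|\le M^k(p)-M^k(0),\qquad k=4^{\,n/(d+1)-o(n)}, \tag{3}$$

where the term $o(n)$ depends only on $d$ and $m$. The proof uses the known expansion of the iterates over trees [4], [9]. Its main new ingredient is a uniform decay estimate for the Newton residuals (Lemma 6). In Section 3 we show that the base in (3) cannot be increased, and give examples explaining the restrictions on $M$.

## 2. Semilocal Convergence Analysis

We begin with the definitions and with a series of lemmas on the majorant alone.

**Definition 1.** Let $X$ be a real Banach space, and let $V=\mathbf R^d$ be ordered componentwise. Of a convergence structure $(X,V,E)$ (see [1, Definition 1]) we use only that $E$ is a closed convex cone, that $\{0\}\times\mathbf R^d_+\subseteq E\subseteq X\times\mathbf R^d_+$, and that $\|x\|\le\|r\|$ for $(x,r)\in E$. We write $|x|\le r$ for $(x,r)\in E$, and put $U(p)=\{x:|x|\le p\}$. A nonnegative matrix $L$ belongs to $B(A)$ if $|x|\le r$ implies $|Ax|\le Lr$.

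**Definition 2.** Fix $d\ge1$ and $m\ge2$. Let $\mathcal P$ be the class of polynomial maps $M\colon\mathbf R^{d'}\to\mathbf R^{d'}$, $d'\le d$, of degree at most $m$, with nonnegative coefficients, such that $M(p)\le p$ for some $p\ge0$. Put

$$u_k=M^k(0),\qquad t_0=0,\qquad t_{n+1}=t_n+\sum_{l\ge0}M'(t_n)^l\,(M(t_n)-t_n). \tag{4}$$

Then $b=\lim u_k$ is the least nonnegative fixed point of $M$. We call $M$ *clean* if all entries of $b$ are positive. We also write

$$e_n=b-t_n,\quad s_n=t_{n+1}-t_n,\quad f_n=M(t_n)-t_n,\quad J_n=M'(t_n),\quad J=M'(b),$$

and $R=(I-J)^{-1}$ when the spectral radius $\rho(J)$ is less than $1$.

The letters $c,C$ denote positive constants, which may change from line to line. They depend only on $d$, $m$ and the parameters $q,\alpha,\beta$ below.

**Lemma 1** ([3, Theorem 4.1 and Proposition 4.2]). *For $M\in\mathcal P$ the series in (4) converge, $t_n\le M(t_n)\le t_{n+1}\le b$, and $t_n\to b$. If $M$ is clean, then $\rho(J_n)<1$ for all $n$.*

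In particular $u_n\le t_n$, and $\rho(J)\le1$ for clean $M$. Since the coefficients are nonnegative, for $0\le r\le r'$ and $\tau\ge1$ we have

$$M'(r)(r'-r)\le M(r')-M(r)\le\tfrac12\big(M'(r)+M'(r')\big)(r'-r)\le M'(r')(r'-r), \tag{5}$$

$$M(\tau r)\le \tau^mM(r),\quad M'(\tau r)\le \tau^mM'(r),\quad M'(r)r\le mM(r),\quad M''(r)(r,r)\le m^2M(r). \tag{6}$$

Consequently

$$f_{n+1}\le\tfrac12(J_{n+1}-J_n)s_n,\qquad (I-J_n)e_{n+1}=M(b)-M(t_n)-J_ne_n\le\tfrac12(J-J_n)e_n. \tag{7}$$

If $\rho(J)<1$, then (5), (7) and Taylor's formula give

$$e_n\le Rf_n,\qquad e_{n+1}\le\tfrac12R\,M''(b)(e_n,e_n). \tag{8}$$

**Definition 3.** A *tree of type $i$* has a root labelled by a monomial $r_{j_1}\cdots r_{j_l}$ of $M_i$ (with $j_1\le\dots\le j_l$, $l\ge0$), and ordered subtrees of types $j_1,\dots,j_l$. All trees are finite. The weight of a tree is the product of the coefficients of its labels. For a set $\mathcal T$ of trees, $w(\mathcal T)$ is the vector whose $i$-th entry is the total weight of the trees of type $i$ in $\mathcal T$.

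The height $H$ is the largest number of vertices on a path from the root. The Horton–Strahler order $S$ of a single vertex is $1$. For any other tree it is the largest order of the subtrees of the root, increased by $1$ if this largest order occurs at least twice.

**Lemma 2** (see [4], [9]). *For $M\in\mathcal P$,*

$$u_k=w(H\le k),\qquad t_n=w(S\le n). \tag{9}$$

*Proof.* The first formula follows by decomposition at the root. Assume the second for $n$. The trees of order $n+1$ whose root has no subtree of order $n+1$ have weight $M(t_n)-t_n$. Any tree of order $n+1$ consists, in a unique way, of a path ending in such a tree, with trees of order at most $n$ attached along the path. Paths of length $l$ contribute $J_n^lf_n$, as in (4). □

A type with $b_i=0$ occurs in no tree. We may therefore delete these coordinates and make $M$ clean, without changing the other entries of $u_k$, $t_n$ and $f_n$.

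**Lemma 3.** *Let $M\in\mathcal P$, $0<\gamma\le1$ and $D=1+m+\dots+m^{d-1}$. Let $A$ be a nonnegative square matrix of order at most $d$. Then*

$$b-u_k\le\gamma^{-D}(u_{k+d}-u_k)\qquad\text{if }\rho(J)\le1-\gamma,\ k\ge0, \tag{10}$$

$$(I-A)^{-1}\le\gamma^{-d}\sum_{l<d}A^l\qquad\text{if }\rho(A)\le1-\gamma, \tag{11}$$

$$\sum_{l<h}A^l\le3(h+1)^d\sum_{l<d}A^l\qquad\text{if }\rho(A)\le1,\ h\ge1, \tag{12}$$

$$u_{k+1}\le Cu_k\qquad\text{if }\rho(J)\le1,\ k\ge d. \tag{13}$$

*Proof.* Put $D_0=0$ and $D_\nu=1+mD_{\nu-1}$. We show that $b\le\gamma^{-D_\nu}u_\nu$ if $M$ has $\nu$ nonzero components. This is trivial for $\nu=0$. Let $M_i\ne0$, and let $b'\le b$ be the least fixed point of the map obtained by replacing $M_i$ by $0$. By induction, $b'\le\gamma^{-D_{\nu-1}}u_{\nu-1}$. By (5), $(I-J)(b-b')\le M(b')-b'$, and the right side vanishes except for its $i$-th entry $M_i(b')$. Since $(J^l)_{ii}\le\rho(J)^l$, we get

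$$b_i\le R_{ii}M_i(b')\le\gamma^{-1-mD_{\nu-1}}u_{\nu,i}.$$

This proves (10) for $k=0$. For other $k$, apply it to the shifted map $r\mapsto M(u_k+r)-u_k$, which lies in $\mathcal P$ and has the same $J$.

The same induction with $m=1$, for the maps $r\mapsto y+Ar$ with $y\ge0$, gives (11). Applying (11) to $hA/(h+1)$ gives (12).

A tree of height at most $d+1$ has at most $1+mD$ vertices. Hence (10), applied to $\frac12M$ with $\gamma=\frac12$, yields

$$u_{d+1}\le2^{1+mD}(\tfrac12M)^{d+1}(0)\le2^{1+mD+D}u_d.$$

For the map shifted by $u_{k-d}$ this reads $u_{k+1}-u_{k-d}\le C(u_k-u_{k-d})$, which implies (13). □

**Lemma 4.** *There is $c_0=c_0(d,m)\in(0,1]$ such that, for $M\in\mathcal P$ with $\rho(J)\le1$, $h\ge d$ and $\sigma=c_0h^{-d-1}$,*

$$\big((1+\sigma)M\big)^h(0)\le2u_h. \tag{14}$$

*Proof.* Put $y_l=((1+\sigma)M)^l(0)-u_l$ and $A=M'(u_h)$. If $l<h$ and $y_l\le u_h/(mh)$, then (5) and (6) give

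$$y_{l+1}\le\exp(1/h)\,(\sigma u_{h+1}+Ay_l).$$

By (6) and (13), $u_{h+1}\le Cu_h$ and $Au_h\le Cu_h$. So if $y_0,\dots,y_l\le u_h/(mh)$, then by (12)

$$y_{l+1}\le3\sigma\sum_{i<h}A^iu_{h+1}\le C\sigma h^du_h\le u_h/(mh),$$

provided $c_0$ is small. Induction gives $y_h\le u_h$. □

The next two lemmas concern the residuals. The first treats a single map, and the second makes the estimate uniform.

**Lemma 5.** *Let $M\in\mathcal P$, and suppose $\pi J\le\pi$ for a row vector $\pi$ with positive entries. Then $f_n=O(q^n)$ for every $q>1/4$, with a constant that may depend on $M$.*

*Proof.* We may assume $M$ clean, so that $J_{ij}>0$ exactly when $M_i$ depends on $r_j$. Call an irreducible class $K$ of $J$ critical if $\rho(J_{KK})=1$. For such a class choose $z>0$ with $J_{KK}z=z$ and $\pi_Kz=1$. Multiplying $(\pi J)_K\le\pi_K$ by $z$ shows that $\pi_KJ_{KK}=\pi_K$ and that $J_{iK}=0$ for $i\notin K$.

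Let $W$ be the set of indices in no critical class. Then $M_W$ depends only on $r_W$, and $M_K$ only on $r_K$ and $r_W$. Since $\rho(J_{WW})<1$, (8) shows that $\varepsilon_n=\|e_{n,W}\|_\infty$ tends to $0$ faster than any geometric sequence. (Put $\varepsilon_n=0$ if $W$ is empty.)

Fix a critical class $K$. The map $M_K$ is not affine in $r_K$. Otherwise $b_K=M_K(0,b_W)+J_{KK}b_K$, and multiplication by $\pi_K$ gives $M_K(0,b_W)=0$. This would force $u_{k,K}=0$ for all $k$.

The numbers $\mu_n=\pi_Ke_{n,K}$ decrease, and we may suppose that all are positive. By (5), $e_n\ge J_ne_n$. Hence every limit point $y$ of $e_{n,K}/\mu_n$ satisfies $y\ge J_{KK}y$. Multiplication by $\pi_K$ shows that equality holds, so $y=z$. Thus $e_{n,K}=\mu_n(z+o(1))$.

Put $\varphi_n=\pi_K(I-J_n)_{KK}=\pi_K(J-J_n)_{KK}\ge0$. Some entry of $M'(r)_{KK}$ depends on a variable in $K$, so $\varphi_nz/\mu_n$ is bounded away from $0$ for large $n$. By (7),

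$$\varphi_ne_{n+1,K}\le\tfrac12\varphi_ne_{n,K}+O(\varepsilon_n),\qquad\text{whence}\qquad \mu_{n+1}\le(\tfrac12+o(1))\mu_n+O(\varepsilon_n/\mu_n). \tag{15}$$

If $\mu_n\le\sqrt{\varepsilon_n}$, we use $\mu_{n+1}\le\mu_n$ instead. In both cases $\mu_{n+1}\le(\frac12+o(1))\mu_n+O(\sqrt{\varepsilon_n})$. Therefore $e_n=O(q^{n/2})$, and $f_{n+1}=O(\|e_n\|^2)$ by (7). □

**Lemma 6.** *Let $1/4<q<1$. For all $M\in\mathcal P$ with $\rho(J)<1$,*

$$Rf_n\le Cq^nRf_0\qquad(n\ge0). \tag{16}$$

*Proof.* Call $(M,\pi)$ admissible if $M\in\mathcal P$, $\rho(J)<1$, and $\pi\ge0$ is a row vector with $\pi J\le\pi$. Every row of $R$ is such a vector. Put

$$\pi_n=\pi(I-J_n),\qquad v_n=\pi f_n=\pi_ns_n.$$

The rows $\pi_n$ decrease, and $\pi_n\ge\pi(J-J_n)\ge0$. Multiplying (7) by $\pi$ gives $v_{n+1}\le\frac12\pi_ns_n$ and $\pi_ne_{n+1}\le\frac12\pi_ne_n$. Hence

$$v_{n+1}\le\tfrac12v_n,\qquad v_n\le\pi_ne_n\le2v_n. \tag{17}$$

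To *restart at time $l$* means to replace $(M,\pi)$ by $(M^{[l]},\pi_l)$, where

$$M^{[l]}(r)=(I-J_l)^{-1}\big[M(t_l+r)-t_l-J_lr\big]. \tag{18}$$

This map lies in $\mathcal P$, has zero derivative at $0$, and has least fixed point $e_l$. Its derivative there is $T=(I-J_l)^{-1}(J-J_l)\ge0$. Since $(I-T)^{-1}=I+R(J-J_l)\ge0$, we have $\rho(T)<1$. Also $\pi_l(I-T)=\pi(I-J)\ge0$. So the new pair is admissible. By the affine invariance of Newton's method, its sequences are $e_{l+n}$, $\pi_{l+n}$ and $v_{l+n}$.

It suffices to find $N$ such that every admissible pair has $v_n\le q^nv_0$ for some $1\le n\le N$. Repeated restarts then give $v_n\le q^{n-N}v_0$ for all $n$.

Suppose there is no such $N$. For each $N$ choose an admissible pair with $v_0=1$ and $v_n>q^n$ for $1\le n\le N$. All limits below are taken as $N\to\infty$ along subsequences, with the dimension fixed. By (17) and a diagonal argument, we may assume that $\xi_{n,i}=\lim\pi_{n,i}e_{n,i}$ exists for all $n,i$. These limits decrease in $n$, and $\sum_i\xi_{n,i}\ge q^n$. Hence there are $l$ and a nonempty set $\Lambda$ such that $\xi_{n,i}>0$ for all $n$ if $i\in\Lambda$, while $\xi_{l,i}=0$ if $i\notin\Lambda$.

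Restart every pair at time $l$, and rescale the coordinates in $\Lambda$ so that $b_\Lambda=\mathbf 1$. Now $\pi=\pi_0$, and for each fixed $n$

$$\liminf v_n\ge q^{l+n},\qquad \pi_ib_i\to0\quad(i\notin\Lambda),\qquad \pi_i\le2,\ \ \liminf\pi_{n,i}>0\quad(i\in\Lambda).$$

For $i\in\Lambda$ write $M_i(r)=P_i(r_\Lambda)+Q_i(r)$, where $Q_i$ collects the monomials that contain a variable outside $\Lambda$. Then

$$\pi_iQ_i(b)\le\sum_{j\notin\Lambda}\pi_iJ_{ij}b_j\le\sum_{j\notin\Lambda}\pi_jb_j\to0,$$

so $Q(b)\to0$. The coefficients of each $P_i$ have sum at most $1$. We may thus assume that $P\to\bar M$, $\pi_\Lambda\to\bar\pi>0$ and $t_{n,\Lambda}\to\bar t_n$ for all $n$. In the limit $\bar M(\mathbf 1)=\mathbf 1$ and $\bar\pi\bar M'(\mathbf 1)\le\bar\pi$. The least fixed point of $\bar M$ is at most $\mathbf 1$, so Lemma 5 applies to $\bar M$.

By (5), $0\le Q(t_n)\le Q(t_n)+Q'(t_n)s_n\le Q(b)\to0$. Therefore

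$$\bar t_{n+1}=\bar M(\bar t_n)+\bar M'(\bar t_n)(\bar t_{n+1}-\bar t_n).$$

Moreover $\bar\pi(I-\bar M'(\bar t_n))\ge\liminf\pi_{n,\Lambda}>0$, so $\rho(\bar M'(\bar t_n))<1$. Thus $\bar t_n$ is the Newton sequence (4) of $\bar M$. Since $f_n\le b$, the indices outside $\Lambda$ contribute nothing to $\lim v_n$. The residuals of $\bar M$ therefore satisfy $\bar\pi\bar f_n=\lim v_n\ge q^{l+n}$ for all $n$. This contradicts Lemma 5, applied with a number between $1/4$ and $q$. □

**Lemma 7.** *Let $\alpha>1/2$ and $M\in\mathcal P$. For all $n\ge0$,*

$$e_n\le2\exp\big(-c\,2^n(1-\theta)^\alpha\big)\,p\qquad\text{if }p\ge0,\ M(p)\le\theta p,\ 0\le\theta<1, \tag{19}$$

$$e_n\le4\exp\big(-c\,2^n\gamma^{\alpha(d+1)}\big)\,b\qquad\text{if }\rho(J)\le1-\gamma,\ 0<\gamma\le1. \tag{20}$$

*Proof.* We may assume $M$ clean. Suppose that

$$p\ge b,\qquad M(p)+\sigma b\le p,\qquad 0<\sigma\le1. \tag{21}$$

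For $y=p-b$, Taylor's formula gives $y\ge\sigma b+Jy+\frac12M''(b)(y,y)$. Hence $\rho(J)<1$ and

$$y\ge\sigma Rb+\tfrac12RM''(b)(y,y).$$

Take $q=2^{-1/\alpha}$. By (8), (16) and $f_0\le b$, we have $e_n\le Cq^ny/\sigma$. So $e_{n_1}\le y/2$ for some $n_1$ with $2^{n_1}\le C\sigma^{-\alpha}$. By (8), $e_n\le\delta y$ implies $e_{n+1}\le\delta^2y$. Thus $e_n\le2\cdot2^{-2^{n-n_1}}p$ for $n\ge n_1$, and this is trivial for $n<n_1$. We obtain $e_n\le2\exp(-c2^n\sigma^\alpha)p$. The choice $\sigma=1-\theta$ gives (19).

For (20), put $A=(1+\gamma/2)J$ and $y=\sigma(I-A)^{-1}b$. Since $\rho(A)\le1-\gamma/2$ and $Ab\le2mb$, (11) gives $y\le C\sigma\gamma^{-d}b$. Choose $\sigma=c\gamma^{d+1}$ so that $y\le\gamma b/(4m)$. Then $M'(b+y)\le A$ by (6), and so $M(b+y)\le b+Ay=b+y-\sigma b$. Hence (21) holds with $p=b+y\le2b$. □

Bounds of this kind do not yet give $t_n\ge u_k$, because some entries of $b-u_k$ may be arbitrarily small. The next lemma compares the two errors on a common scale.

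**Lemma 8.** *Let $\beta>(d+1)/2$. There are $\eta>0$ and $k_0$, depending only on $d,m,\beta$, with the following property. Let $M\in\mathcal P$ be clean, $k\ge k_0$, $h=k+2d$ and $2^n\ge k^\beta$. Then there are a type $j$ and a number $\lambda\ge0$ such that*

$$u_{k+d,j}-u_{k,j}\ge k^{-C}\lambda^ku_{h,j}, \tag{22}$$

$$w(H\le h,\ S>n)\le\exp(-k^\eta)\,\lambda^ku_h. \tag{23}$$

*Proof.* Write $\beta=\alpha(d+1)+2\eta$ with $\alpha>1/2$ and $\eta>0$. Take $\sigma$ from Lemma 4 and put $\tau=1+\sigma$. A tilde marks the objects belonging to $\tilde M=M/\tau$. Let $\lambda=\rho(\tilde J)$, and let $p$ be the least fixed point of $M/\sqrt\tau$. At their least fixed points, the derivatives of both maps have spectral radius at most $\tau^{-1/2}\le1-\sigma/4$. So (10) gives $\tilde b\le p\le k^Cu_h$.

Replacing $M$ by $\tau^{\pm1}M$ multiplies the weight of a tree with $N$ vertices by $\tau^{\pm N}$. By (14) and the Cauchy–Schwarz inequality,

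$$w_i(\mathcal T)^2\le2u_{h,i}\,\tilde w_i(\mathcal T)\qquad\text{for }\mathcal T\subseteq\{H\le h\}. \tag{24}$$

In particular $u_h\le2\tilde b$.

To prove (22), choose $z$ with $\tilde Jz=\lambda z$, $0\le z\le\tilde b$, and $z_j=\tilde b_j$ for some $j$. Put $\delta=1/(2mk)$ and $\delta_l=\delta\lambda^l(1-\delta)^{ml}$. We have $\tilde b-\tilde u_0\ge\delta_0z$. If $\tilde b-\tilde u_l\ge\delta_lz$, then by (5) and (6)

$$\tilde b-\tilde u_{l+1}\ge\tilde M(\tilde b)-\tilde M(\tilde b-\delta_lz)\ge\delta_l\tilde M'((1-\delta)\tilde b)z\ge\delta_{l+1}z.$$

Using (10) and then (9), we obtain

$$\frac{\lambda^k\tilde b_j}{4mk}\le\tilde b_j-\tilde u_{k,j}\le k^C(\tilde u_{k+d,j}-\tilde u_{k,j})\le k^C(u_{k+d,j}-u_{k,j}).$$

Since $u_h\le2\tilde b$, this proves (22).

For (23), recall that $\tilde w(S>n)=\tilde e_n$ and $p\le k^Cu_h$. By (24), it is enough to show for large $k$ that

$$\tilde e_n\le4\exp(-ck^{2\eta})\,\lambda^{2k}p. \tag{25}$$

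Suppose first that $\lambda\le1/2$. The non-leading coefficients of the characteristic polynomial of $\tilde J$ are at most $C\lambda$ in modulus, and $\tilde J\tilde b\le m\tilde b$. So (5) and the Cayley–Hamilton theorem give

$$\tilde e_d\le\tilde b-\tilde u_d\le\tilde J^d\tilde b\le C\lambda\tilde b.$$

By (6), (8) and (11), $\tilde e_l\le\varepsilon\tilde b$ implies $\tilde e_{l+1}\le C\varepsilon^2\tilde b$. Hence $\tilde e_n\le(C_1\lambda)^{2^{n-d}}\tilde b$ with $C_1=C_1(d,m)\ge2$. If $\lambda\le C_1^{-2}$, it follows that $\tilde e_n\le\lambda^{2^{n-d-1}}\tilde b$. This gives (25), because $2^{n-d-1}\ge2k+k^{2\eta}$ for large $k$.

It remains to treat $\lambda>C_1^{-2}$. Put $\gamma=1-\lambda$. If $k\gamma\le1$, apply (19) to $\tilde M$ with $\theta=1-\sigma/4$. If $k\gamma>1$, apply (20) and use $\alpha(d+1)\ge1$. In either case

$$\tilde e_n\le4\exp\big(-ck^{2\eta}\max\{1,k\gamma\}\big)p.$$

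Since $\lambda^{-2k}\le\exp(2C_1^2k\gamma)$, (25) follows for large $k$. □

**Lemma 9.** *Let $\beta>(d+1)/2$. There is $k_1=k_1(d,m,\beta)$ such that $t_{n+1}\ge u_k$ whenever $M\in\mathcal P$, $k\ge k_1$ and $2^n\ge k^\beta$.*

*Proof.* Assume $M$ clean, and take $h,j,\lambda$ from Lemma 8. Let $\mathcal T$ be the set of trees with $H\le h$ and $S>n+1$ that contain a vertex of type $j$. We claim that, for large $k$,

$$w(\mathcal T)\le\tfrac1d(u_h-u_k). \tag{26}$$

In a tree of $\mathcal T$, mark a vertex of type $j$, at distance $l<h$ from the root. Call the subtree at this vertex, and the subtrees attached along the path to it, the *pieces*. There are at most $mh$ pieces, each of height at most $h$. One of them has order greater than $n$, since otherwise the whole tree would have order at most $n+1$.

Let $A=M'(u_h)$. For a root of type $i$, summing over all paths of length $l$ and all pieces of height at most $h$ gives the weight $(A^l)_{ij}u_{h,j}$. By (23), requiring a specified piece to have order greater than $n$ introduces a factor of at most $\exp(-k^\eta)\lambda^k$. Thus

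$$w_i(\mathcal T)\le mh\exp(-k^\eta)\sum_{l<h}(A^l)_{ij}\,\lambda^ku_{h,j}.$$

By (13) and (6), $A\le CM'(u_k)$. So (12) and (22) give

$$w(\mathcal T)\le k^C\exp(-k^\eta)\sum_{l<d}M'(u_k)^l(u_{k+d}-u_k).$$

By (5), the $l$-th term of the sum is at most $u_{k+d+l}-u_{k+l}\le u_h-u_k$. This proves (26).

The trees without a vertex of type $j$ are the trees of the map obtained by deleting $M_j$ and putting $r_j=0$. This map lies in $\mathcal P$, and by (9) its difference $u_h-u_k$ is no larger than that of $M$. Make it clean and repeat the argument. After at most $d$ rounds no trees remain. Adding the inequalities (26) gives $w(H\le h,\ S>n+1)\le u_h-u_k$, and therefore

$$t_{n+1}\ge u_h-w(H\le h,\ S>n+1)\ge u_k.\qquad\square$$

We are ready for the main result.

**Theorem 1.** *Let $(X,V,E)$ be a Banach space with a convergence structure, with $V=\mathbf R^d$ ordered componentwise. Let $F\in C^1(X_0\to X)$ with $X_0\subseteq X$ open, and let $M\in\mathcal P$ act on $V$. Let $p\ge0$ satisfy $M(p)\le p$ and $U(p)\subseteq X_0$. Assume*

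$$|-F(0)|\le M(0),\qquad M'(0)\in B(I-F'(0)), \tag{27}$$

$$M'(r+r')-M'(r)\in B\big(F'(y)-F'(y+z)\big)\quad\text{if }|y|\le r,\ |z|\le r',\ r+r'\le p. \tag{28}$$

*Then the sequence (1) is well defined and converges to a zero $x^*\in U(b)$ of $F$. For $1<a<4^{1/(d+1)}$ there is $n_0=n_0(d,m,a)$ such that*

$$|x^*-x_n|\le b-M^k(0)\le M^k(p)-M^k(0),\qquad k=\lfloor a^n\rfloor,\quad n\ge n_0. \tag{29}$$

*Moreover, for $\alpha>1/2$ there is $c=c(d,m,\alpha)>0$ such that, for all $n\ge0$,*

$$|x^*-x_n|\le2\exp\big(-c\,2^n(1-\theta)^\alpha\big)p\qquad\text{if }M(p)\le\theta p,\ 0\le\theta<1, \tag{30}$$

$$|x^*-x_n|\le4\exp\big(-c\,2^n\gamma^{\alpha(d+1)}\big)b\qquad\text{if }\rho(M'(b))\le1-\gamma,\ 0<\gamma\le1. \tag{31}$$

*Proof.* We use the standard majorant argument. Assume $|x_n|\le t_n$ and $|-F(x_n)|\le f_n$, which is true for $n=0$. By (27) and (28), $J_n\in B(I-F'(x_n))$. Hence the series in (1) is majorized term by term by the series in (4). It converges, and $\Delta=x_{n+1}-x_n$ satisfies $|\Delta|\le s_n$ and $F'(x_n)\Delta=-F(x_n)$. Therefore

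$$-F(x_{n+1})=\int_0^1\big[F'(x_n)-F'(x_n+\tau\Delta)\big]\Delta\,d\tau.$$

Since $E$ is closed and convex, (28) gives

$$|-F(x_{n+1})|\le\int_0^1\big[M'(t_n+\tau s_n)-J_n\big]s_n\,d\tau=f_{n+1}.$$

This closes the induction. As $t_n\to b$, the sequence $x_n$ converges to some $x^*\in U(b)$, with $F(x^*)=0$ and $|x^*-x_n|\le e_n$. Now (30) and (31) follow from Lemma 7.

For (29), choose $\beta>(d+1)/2$ with $a^\beta<2$. For large $n$ we have $k\ge k_1$ and $2^{n-1}\ge k^\beta$, so Lemma 9 gives $t_n\ge u_k$. Finally, $b=M^k(b)\le M^k(p)$. □

**Remark 1.** Conditions (27) and (28) follow from the majorant conditions of [1, Theorem 1] with $L_0=L=M$, because $M'(r+r')-M'(r)$ increases with $r$ and $r'$. We do not assume the condition $M'(p)^np\to0$ of [1], and make no assertion about uniqueness in $U(p)$.

**Remark 2.** For quadratic $M$ with $\rho(J)<1$, the halving lemma of [3] (see also [5, Lemma 3.7]) gives $e_n\le2^{-n}Rb$. This corresponds to $\alpha=1$ in (30) and (31). Lemma 6 replaces $1/2$ by any $q>1/4$, and so essentially halves the bound on the number of steps before quadratic convergence sets in. For a scalar quadratic majorant, the square-root dependence in (30) is classical [7].

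**Remark 3.** The constant in Lemma 6 comes from a compactness argument, so we have no numerical value for $n_0$. For $q=1/2$, however, (17) gives (16) with $C=1$. All constants are therefore effective when $a<2^{1/(d+1)}$ and $\alpha\ge1$.

## 3. Monotone Convergence

Take $X=V=\mathbf R^d$ with the maximum norm, $E=\{(x,r):-r\le x\le r\}$, $F(x)=x-M(x)$ and $p=b$, where $M\in\mathcal P$. The entries of $M'(y+z)-M'(y)$ are polynomials in $y,z$ with nonnegative coefficients. Hence the hypotheses of Theorem 1 hold, and $x_n=t_n$ increases to $x^*=b$. This case determines the best possible exponents.

**Theorem 2.** *Fix $d\ge1$ and $m\ge2$. Let $\kappa(n)$ be the supremum of the $k$ such that $t_n\ge M^k(0)$ for every $M\in\mathcal P$. Then $\kappa(n)\le Cn\,4^{n/(d+1)}$ for $n\ge1$, and*

$$\lim_{n\to\infty}\kappa(n)^{1/n}=4^{1/(d+1)}. \tag{32}$$

*Estimate (29) is false in general for $a>4^{1/(d+1)}$. Estimates (30) and (31) are false in general for $\alpha<1/2$.*

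*Proof.* The lower bound in (32) is Lemma 9. For the upper bound we use a slightly subcritical chain of quadratic equations, modelled on the critical chain of [3, Section 7]. Let $\nu\ge1$ be an integer, $\delta=4^{-\nu-1}$, and

$$M_i(r)=\frac{r_i^2+(1+2\delta)r_{i-1}}{2+2\delta}\quad(1\le i\le d),\qquad r_0:=1. \tag{33}$$

Here $b=\mathbf 1$. Put $z_{n,i}=e_{n,i}+\delta$ and $e_{n,0}=0$. Newton's method becomes

$$z_{n+1,i}=\frac{z_{n,i}^2+\delta^2+(1+2\delta)e_{n+1,i-1}}{2z_{n,i}}\ge\max\Big\{\frac{z_{n,i}}2,\ \sqrt{e_{n+1,i-1}}\Big\}.$$

Since $z_{0,1}\ge1$, we get $z_{2\nu+1,1}\ge2\delta$, that is, $e_{2\nu+1,1}\ge\delta$. If $n\ge1$ and $e_{n,i-1}\ge\delta$, then $z_{n+\nu,i}\ge2^{-\nu}\sqrt\delta=2\delta$, so $e_{n+\nu,i}\ge\delta$. Consequently

$$e_{n,d}\ge\delta\qquad\text{for }n\le(d+1)\nu+1. \tag{34}$$

The matrix $J$ is lower bidiagonal. Its diagonal entries equal $1/(1+\delta)$, and its other entries are no larger. By (5),

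$$1-u_{k,d}\le(J^k\mathbf 1)_d\le(k+1)^{d-1}(1+\delta)^{-k}.$$

This is less than $\delta$ for $k=C\nu4^\nu$, if $C$ is a large integer depending on $d$. With $\nu=\lceil n/(d+1)\rceil$, (34) now gives the upper bound for $\kappa(n)$. This proves (32) and the assertion on (29).

Now let $n=(d+1)\nu+1$, so that $2^n$ is of order $\delta^{-(d+1)/2}$. Since $1-\rho(J)$ is of order $\delta$, (31) with $\alpha<1/2$ contradicts (34) as $\nu\to\infty$. For (30), use $d$ independent copies of the first equation of (33), with $p=(1+\delta)\mathbf 1$. Then $1-\theta=\delta^2/(2(1+\delta)^2)$, while $e_{2\nu+1,1}\ge\delta$. This excludes $\alpha<1/2$ in the same way. □

**Remark 4.** We do not know whether (29) holds at $a=4^{1/(d+1)}$ up to a constant factor in $k$, or whether (30) and (31) hold at $\alpha=1/2$.

**Remark 5.** Let $M$ be the offspring generating function of a Galton–Watson process with $d$ types and at most $m$ children per individual. Put $S=H=\infty$ on infinite trees. By (9), Theorem 2 gives

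$$\mathbf P(S\le n)\ge\mathbf P(H\le a^n)\qquad(1<a<4^{1/(d+1)},\ n\ge n_0),$$

uniformly in the offspring law and without irreducibility. In the subcritical case, $Rf_n$ is the expected number of branches of order $n+1$. Lemma 6 is thus a uniform, one-sided, multitype form of Horton's law with ratio $4$. For a fixed critical law with one type, see [2] and [8]. The restart (18) is an analytic counterpart of the pruning studied there.

The final two examples show that the exponent in (2) is optimal in the generality of [1].

**Example 1.** Let $M_1=1$ and $M_i(r)=r_{i-1}^2$ for $2\le i\le d$. There is exactly one tree of type $i$, and it has $S=H=i$. Hence $t_n=u_n$, and $\kappa(n)=n$ for $n<d$. So there is no gain that is uniform in the dimension, even for quadratic majorants.

**Example 2.** Let $V=\mathbf R$, fix $n\ge1$, and put $\lambda_j=5^{j-n-1}$ for $0\le j\le n$. We construct a convex $C^1$ function $M$ together with its Newton iterates. Set $M(0)=1$ and $M'(t_j)=\lambda_j$. Let $M'$ be affine on $[t_j,t_{j+1}]$ for $j<n$, and constant on $(-\infty,0]$ and on $[t_n,\infty)$. This is consistent, because $t_{j+1}$ depends only on $M(t_j)$ and $M'(t_j)$. The function $M$ is a contraction.

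For $j<n$ we have $s_{j+1}\ge f_{j+1}=2\lambda_js_j$. The differences $g_j=t_j-u_j\ge0$ satisfy $g_{j+1}\le\lambda_j(g_j+s_j)$ for $j\le n$. By induction $g_j\le s_j$ for $j\le n$, and then $g_{n+1}\le\frac25s_n<s_n$. Thus $M^{n+1}(0)>t_n$. For a general order convex majorant, even on the real line, $n$ Newton steps may be worth less than $n+1$ successive approximations.
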